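\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Rset}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}

\title{The Adversarial Consistency of Stochastic Gradient Descent\\ with Convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No convex loss is adversarially consistent: a sequence of classifiers can minimize the adversarial surrogate risk and stay far from the optimal adversarial classification risk. We ask whether training algorithms actually produce such sequences. Some do. For the logistic loss and the Gaussian kernel, regularized empirical risk minimization fails on a four-point distribution, and so does stochastic gradient descent (SGD) with the textbook step size. Our main theorem shows that SGD with a small constant step size $\gamma$ does not fail. For smooth convex Lipschitz losses and smooth models with an output bias, the iterates approach the optimal adversarial classification risk as $\gamma\to0$ whenever their excess surrogate risk is $o(\sqrt\gamma)$. This holds uniformly over distributions on a compact domain, and the scale $\sqrt\gamma$ is sharp. Consequently, unmodified adversarial training of kernel machines and wide two-layer networks with the logistic loss comes arbitrarily close to the optimal adversarial risk on every such distribution.
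\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to an input can reverse the prediction of an accurate classifier \cite{biggio,szegedy}. The standard defense is adversarial training \cite{madry}. One draws an example, replaces it by its worst perturbation, and takes a gradient step on a convex loss, usually the logistic loss. A basic question about this procedure is whether, given enough data and a rich enough model, it finds a classifier that is as robust as possible.

Without an adversary, the question splits in two. First one shows that the algorithm minimizes the surrogate risk. Then one shows that the loss is \emph{consistent}, meaning that every sequence that minimizes the surrogate risk also minimizes the classification risk \cite{bjm,zhang}. With an adversary, the second step is false. Meunier et al.\ \cite{meunier} proved that no convex loss is adversarially consistent. Frank and Niles-Weed \cite{fnw} then characterized the consistent losses as those with $\inf_\alpha(\phi(\alpha)+\phi(-\alpha))/2<\phi(0)$. The theory therefore endorses only non-convex losses, which are hard to minimize, and rejects the loss used in practice.

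These results quantify over all minimizing sequences, while an algorithm produces very particular ones. They leave open whether adversarial training with the logistic loss ever fails, and whether it can be guaranteed to succeed on all distributions. We answer both questions for binary classification.

\textbf{Our Contributions:}
\begin{itemize}
\item Section~\ref{sec:setup} shows that two standard algorithms do fail (Theorem~\ref{th:fail}).
\item Section~\ref{sec:main} shows that the sampling noise of SGD repairs convex losses (Theorem~\ref{th:main}).
\begin{informaltheorem}
Run adversarial SGD with a smooth convex loss and step size $\gamma$, for at least $\gamma^{-2}$ steps, on a smooth model with an output bias. For each $\zeta>0$ there is a constant $K$, independent of the distribution, such that for $\gamma\le 1/K$ a randomly chosen iterate satisfies, in expectation,
\[
\text{excess adversarial classification risk}\ \le\ \zeta+\frac K{\sqrt\gamma}\cdot\text{excess adversarial surrogate risk}.
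\]
\end{informaltheorem}
The objective need not be convex in the parameters. The factor $\gamma^{-1/2}$ is optimal, and the statement is false for gradient descent with exact gradients.
\item For kernel machines and wide two-layer networks, SGD brings the excess surrogate risk down to $O(\gamma)$. For these models we obtain consistency with no assumption on the optimization, and none on the distribution beyond bounded support (Theorem~\ref{th:universal}).
\item Section~\ref{sec:quant} gives an explicit, dimension-free bound when the output bias is trained faster than the rest of the model (Theorem~\ref{th:quant}).
\end{itemize}

A convex loss fails when the score $f$ oscillates slightly around zero in a region where the two classes are tied. The excess surrogate risk controls the size of this oscillation. We show that SGD cannot hold the score near zero: its own noise spreads the score over an interval of length about $\sqrt\gamma$. A much smaller oscillation then rarely changes the sign.

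To our knowledge, this is the first guarantee of optimal adversarial classification risk, valid for all distributions on a compact domain, for adversarial training with a convex loss and the ordinary decision rule $\sgn f$.

\section{Related Works}

The consistency of surrogate losses without an adversary is treated in \cite{bjm,zhang}. Bao et al.\ \cite{bao} and Awasthi et al.\ \cite{awasthi} found the first obstructions for convex losses in the adversarial setting, and \cite{meunier,fnw} settled the question for the class of all measurable functions. Frank \cite{frank24} showed that, for an absolutely continuous distribution, the usual convex losses are consistent exactly when the adversarial Bayes classifier is unique up to degeneracy. She later proved surrogate risk bounds \cite{frank25}. For convex losses, these depend on how much mass an optimal attack places near a tie between the classes, and they have a non-vanishing additive term when exact ties have positive mass. Our bound is uniform over distributions, including those with ties.

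The closest algorithmic result is due to Li and Telgarsky \cite{li}. They show that adversarial training of wide shallow networks, with an exact attack, approaches the optimal surrogate risk. Their comparison with the classification risk optimizes the decision threshold after training. Thus it was known that moving the threshold can repair a convex loss. We show that for SGD no such step is needed. Other work studies the consistency and rates of non-parametric rules \cite{bc,zpy} and central limit theorems for adversarial training \cite{kk}.

Our proof uses the minimax theorem of Frank and Niles-Weed \cite{fnwminimax}, and the observation in \cite{fnw} that consistency follows once scores stay away from zero at optimally attacked points. There the loss keeps the scores away from zero, and here the algorithm does. We also use the Moreau envelope analysis of SGD by Davis and Drusvyatskiy \cite{dd}, and a pigeonhole argument over scales of the kind used in quantitative ergodic theory \cite{agt}.

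\section{Problem Setup}\label{sec:setup}

We define the risks and the algorithm, give the counterexample, and reduce consistency to an anti-concentration estimate.

\subsection{Surrogate Risks}

Fix a norm $\|\cdot\|$ on $\Rset^d$ and a compact set $\cX\subset\Rset^d$. Let $(X,Y)\in\Rset^d\times\{-1,+1\}$ have law $\cD$, and let $\e>0$. We always assume that $(\cD,\e)$ is \emph{admissible}, meaning that the closed $\e$-ball around $X$ lies in $\cX$ almost surely. The adversarial margin of a function $f$ is
\[
m_f(x,y)=\inf_{\|x'-x\|\le\e}yf(x').
\]
With $\sgn 0=-1$, the adversarial classification and surrogate risks are
\[
R^\e(f)=\PP\big(\sgn f(x')\ne Y\text{ for some }\|x'-X\|\le\e\big),\qquad R^\e_\phi(f)=\E\,\phi(m_f(X,Y)).
\]
For Borel $f$ the integrands are universally measurable \cite{fnwminimax}. Let $R^\e_*$ and $R^\e_{\phi,*}$ be the infima over all real-valued Borel functions, and write
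\[
\delta(f)=R^\e_\phi(f)-R^\e_{\phi,*}.
\]

\begin{assumption}\label{as:phi}
The loss $\phi$ is convex, non-increasing and differentiable, with $\phi(0)>0$ and $\lim_{\alpha\to\infty}\phi(\alpha)=0$. Both $\phi$ and $\phi'$ are $1$-Lipschitz.
\end{assumption}

The value $1$ is a normalization, since rescaling $\phi$ only rescales the step size. The assumption forces $\phi'(0)<0$. Set $a=|\phi'(0)|/2\in(0,1/2]$. Then
\begin{equation}\label{eq:slope}
-\phi'(\alpha)\ge a\qquad\text{for all }\alpha\le a.
\end{equation}
The logistic loss $\phi(\alpha)=\log(1+e^{-\alpha})$ satisfies Assumption~\ref{as:phi} with $a=1/4$.

\subsection{Adversarial Training}

A \emph{model} is a family of functions $f_\theta(x)=b+h_w(x)$ on $\cX$. The parameter $\theta=(b,w)$ ranges over $\Theta=\Rset\times W$, where $W$ is a convex subset of a separable Hilbert space. We write $|\theta|^2=b^2+|w|^2$, and $\nabla$ denotes the gradient in $\theta$. Abbreviate
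\[
m_\theta=m_{f_\theta},\qquad \ell_\theta=\phi\circ m_\theta,\qquad F(\theta)=R^\e_\phi(f_\theta).
\]
\emph{Adversarial SGD} starts at a fixed $\theta_0$. At time $t$ it draws a fresh sample $(X_t,Y_t)\sim\cD$, finds a point $X_t'$ that minimizes $Y_tf_{\theta_t}$ on the $\e$-ball around $X_t$, and sets
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma g_t,\qquad g_t=\phi'\big(Y_tf_{\theta_t}(X'_t)\big)\,Y_t\,\nabla f_{\theta_t}(X'_t).
\end{equation}
Ties in the choice of $X'_t$ may be broken by any measurable function of the samples seen so far. We write $f_t=f_{\theta_t}$. The output is $f_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the data.

\begin{assumption}\label{as:model}
The function $f_\theta(x)$ is continuous in $x$ and differentiable in $\theta$. There are $\Lambda\ge1$ and a non-decreasing function $\omega\geq 0$ with $\lim_{r\downarrow0}\omega(r)=0$ such that, for all $x,x'\in\cX$ and $\theta,\theta'\in\Theta$,
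\[
|f_{\theta_0}(x)|\le\Lambda,\qquad|\nabla f_\theta(x)|\le\Lambda,\qquad|\nabla f_\theta(x)-\nabla f_{\theta'}(x')|\le\Lambda|\theta-\theta'|+\omega(\|x-x'\|).
\]
The iterates $\theta_0,\dots,\theta_{2T}$ lie in $\Theta$ almost surely.
\end{assumption}

A network of any depth with $C^2$ activations and an output bias satisfies this assumption as long as its other weights stay in a bounded set. Another example is a \emph{kernel model}: $h_w(x)=\langle w,\Phi(x)\rangle$ for a continuous feature map $\Phi$, with $W$ the whole space and $\theta_0=0$. We call a kernel model \emph{universal} if the functions $f_\theta$ are dense in $C(\cX)$.

The next lemma is the standard one-step analysis of SGD.

\begin{lemma}\label{lem:step}
Let $\Lambda'\le\Lambda$ be a Lipschitz constant of $\theta\mapsto\nabla f_\theta(x)$ for all $x$, so that $\Lambda'=0$ is allowed for kernel models. For every $\theta\in\Theta$,
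\begin{gather}
|\theta_{t+1}-\theta|^2\le(1+\gamma\Lambda')|\theta_t-\theta|^2+2\gamma\,(\ell_\theta-\ell_{\theta_t})(X_t,Y_t)+\gamma^2\Lambda^2,\label{eq:step}\\
\E F(\theta_\tau)\le F(\theta)+\frac{|\theta-\theta_0|^2}{2\gamma T}+\frac{\gamma\Lambda^2}2+\frac{\Lambda'}2\big(|\theta-\theta_0|+\gamma\Lambda T\big)^2.\label{eq:regret}
\end{gather}
\end{lemma}
\begin{proof}
Since $\phi$ is convex and $1$-Lipschitz, Taylor's theorem for $\theta\mapsto f_\theta(X_t')$ gives
\[
\ell_\theta(X_t,Y_t)\ge\phi(Y_tf_\theta(X_t'))\ge\ell_{\theta_t}(X_t,Y_t)+\langle g_t,\theta-\theta_t\rangle-\tfrac{\Lambda'}2|\theta-\theta_t|^2.
\]
Expand $|\theta_t-\gamma g_t-\theta|^2$ and use $|g_t|\le\Lambda$ to get \eqref{eq:step}. Taking expectations and summing over $t<T$ gives \eqref{eq:regret}.
\end{proof}

The following fact is known (see \cite{li}). Appendix~\ref{app:cont} contains a short proof.

\begin{lemma}\label{lem:cont}
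The infimum of $R^\e_\phi$ over continuous functions equals $R^\e_{\phi,*}$. Hence $\inf_\theta F(\theta)=R^\e_{\phi,*}$ for every universal kernel model.
\end{lemma}

For a universal kernel model, SGD therefore minimizes the surrogate risk whenever $\gamma\to0$ and $\gamma T\to\infty$. Without an adversary this would imply consistency. With an adversary it does not, even for $\gamma=T^{-1/2}$.

\begin{theorem}\label{th:fail}
Let $\e=1$ and $\cX=[-4,4]$, and let $\cD$ be uniform on the four points $(0,+1)$, $(0,-1)$, $(3,+1)$, $(-3,-1)$. Use the logistic loss and the kernel model of the Gaussian kernel $e^{-(x-x')^2/2}$. Fix $\beta\in(0,1)$, and let $\hat\theta_n$ be either
\begin{enumerate}[(a)]
\item the output of adversarial SGD with $T=n$ and $\gamma=n^{-\beta}$, or
\item the minimizer of $\frac1n\sum_{t<n}\ell_\theta(X_t,Y_t)+n^{-\beta}|\theta|^2$.
\end{enumerate}
Then $\E\,\delta(f_{\hat\theta_n})\to0$. However, $R^\e_*=1/4$ and $\PP\big(R^\e(f_{\hat\theta_n})\ge1/2\big)\to1$.
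\end{theorem}

See Appendix~\ref{app:fail} for a proof. The learned function is nearly odd, and analyticity keeps it from being flat on $[-1,1]$. Its oscillation there exceeds its random fluctuation, so it changes sign.

\subsection{The Minimax Theorem and a Reduction}

Let $C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ and $C_\phi^*(\eta)=\inf_\alpha C_\phi(\eta,\alpha)$.

\begin{theorem}[{\cite{fnwminimax}; see \cite[Theorem 2]{fnw}}]\label{th:minimax}
Let $\phi$ be continuous and non-increasing, with $\lim_{\alpha\to\infty}\phi(\alpha)=0$. There is a random variable $Z$, jointly distributed with $(X,Y)$, such that $\|Z-X\|\le\e$ almost surely and
\[
R^\e_{\phi,*}=\E\,C^*_\phi(\eta(Z)),\qquad\text{where }\eta(z)=\PP(Y=1\mid Z=z).
\]
\end{theorem}

The cited statement gives the attacked class measures, within $W_\infty$-distance $\e$ of the original ones. The variable $Z$ comes from optimal $W_\infty$ couplings, which exist by weak compactness. The algorithm never sees $Z$. Since $m_f(X,Y)\le Yf(Z)$, both integrands in
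\begin{equation}\label{eq:split}
\delta(f)=\E\big[\phi(m_f(X,Y))-\phi(Yf(Z))\big]+\E\big[C_\phi(\eta(Z),f(Z))-C^*_\phi(\eta(Z))\big]
\end{equation}
are non-negative. The next lemma is a quantitative form of the argument in \cite{fnw}; compare also \cite{frank25}.

\begin{lemma}\label{lem:reduce}
For every continuous $f$ and every $s\in(0,a]$,
\[
R^\e(f)-R^\e_*\le\PP(|f(Z)|\le s)+\frac{\delta(f)}{as}.
\]
\end{lemma}
\begin{proof}
Write $m=m_f(X,Y)$, and let $\delta_1,\delta_2$ be the two terms in \eqref{eq:split}. Then
\[
R^\e(f)\le\PP(m\le0)\le\PP(|f(Z)|\le s)+\PP(m\le0,\ Yf(Z)>s)+\PP(Yf(Z)<-s).
\]
By \eqref{eq:slope}, $\phi(0)-\phi(s)\ge as$, so the middle term is at most $\delta_1/(as)$.

Let $H$ be the set of $z$ at which $|f(z)|>s$ and $f(z)(2\eta(z)-1)<0$. The last term is at most
\[
\E\min(\eta(Z),1-\eta(Z))+\E\big[|2\eta(Z)-1|\one_{Z\in H}\big].
\]
The first summand is the Bayes risk of $(Z,Y)$, which is at most $R^\e_*$ because $\|Z-X\|\le\e$. On $H$, convexity gives
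\[
C_\phi(\eta,f)-C_\phi^*(\eta)\ge C_\phi(\eta,f)-\phi(0)\ge\phi'(0)(2\eta-1)f\ge as|2\eta-1|.
\]
Thus the second summand is at most $\delta_2/(as)$.
\end{proof}

\section{Adversarial Consistency of Stochastic Gradient Descent}\label{sec:main}

By Lemma~\ref{lem:reduce}, it suffices to show that $|f_t(Z)|$ is rarely much smaller than $\sqrt\gamma$. The usual diffusion approximation does not give this. The objective is not smooth, so the drift of $f_t(z)$ can be as large as its noise, even next to a minimizer. Such a drift could confine $f_t(z)$ to an interval of length $O(\gamma)$, and for the hinge loss it can (Proposition~\ref{prop:sharp}). The bias has small drift, but the same samples also drive $h_w(z)$, which might cancel its motion.

The proof has three steps. We first show that typical iterates are nearly stationary and move at most diffusively. We then show that the score at a typical point moves at least diffusively with positive probability. Finally, we apply this at many time scales. Throughout the section, Assumptions~\ref{as:phi} and~\ref{as:model} hold, $\gamma\le1$, and $T\ge\gamma^{-2}$.

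\subsection{Approximate Stationarity}

Define the local gap and the derivative of $F$ in the bias by
\[
\Delta(\theta)=\sup_{\theta'\in\Theta}\Big\{F(\theta)-F(\theta')-\frac\Lambda2|\theta-\theta'|^2\Big\}\ge0,\qquad D(\theta)=\E\big[Y\phi'(m_\theta(X,Y))\big].
\]
Adding $r$ to the bias adds $Yr$ to the margin, so $F(b+r,w)\le F(b,w)+rD(b,w)+r^2/2$. Optimizing over $r$ gives
\begin{equation}\label{eq:D}
D(\theta)^2\le4\Lambda\,\Delta(\theta),\qquad D(\theta)^2\le2\,\delta(f_\theta).
\end{equation}

\begin{lemma}\label{lem:stat}
There are constants $C_1,C_2$, depending only on $\phi$ and $\Lambda$, such that
\[
\E\,\Delta(\theta_\tau)\le C_1\gamma,\qquad\text{and}\qquad\E|\theta_{\tau+j}-\theta_\tau|^2\le C_2\gamma^2j\quad\text{for }0\le j\le\frac1{2\gamma\Lambda}.
\]
\end{lemma}
\begin{proof}
The first bound follows \cite{dd}. Let
\[
\tilde F(\theta)=F(\theta)-\Delta(\theta)=\inf_{\theta'\in\Theta}\big\{F(\theta')+\tfrac\Lambda2|\theta-\theta'|^2\big\}\ge0,
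\]
and let $\E_t$ denote expectation given the first $t$ samples. For each $\theta'$, \eqref{eq:step} with $\Lambda'=\Lambda$ gives
\[
\E_t\tilde F(\theta_{t+1})\le(1+\gamma\Lambda)\big(F(\theta')+\tfrac\Lambda2|\theta_t-\theta'|^2\big)-\gamma\Lambda F(\theta_t)+\tfrac12\gamma^2\Lambda^3.
\]
The infimum over $\theta'$ of the right side is $\tilde F(\theta_t)-\gamma\Lambda\Delta(\theta_t)+\gamma^2\Lambda^3/2$. Summing over $t<T$,
\[
\E\,\Delta(\theta_\tau)\le\frac{\phi(-\Lambda)}{\gamma\Lambda T}+\frac{\gamma\Lambda^2}2\le C_1\gamma.
\]

Next let $e_j=\E_t|\theta_{t+j}-\theta_t|^2$. Apply \eqref{eq:step} at time $t+j$ with $\theta=\theta_t$, and use the definition of $\Delta(\theta_t)$:
\[
e_{j+1}\le(1+2\gamma\Lambda)e_j+2\gamma\Delta(\theta_t)+\gamma^2\Lambda^2.
\]
If $2\gamma\Lambda j\le1$, this yields $e_j\le3j(2\gamma\Delta(\theta_t)+\gamma^2\Lambda^2)$. Now average over $t$.
\end{proof}

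\subsection{The Score Cannot Stand Still}

The next lemma is the heart of the proof. Suppose that examples of one label, whose optimal attacks land near $z$, arrive slightly more often than usual. The bias must then move. At a nearly stationary point, the parameters can move far only by reducing the loss on the extra examples. By \eqref{eq:split}, this requires changing the score near $z$. A slight excess of such examples occurs by chance with probability bounded below.

Set $\nu=a^2/(64\Lambda^2)$.

\begin{lemma}\label{lem:escape}
For all $B\ge1$ and $p\in(0,1)$ there are $A\ge1$ and $c\in(0,1)$, depending only on $B,p,a,\Lambda$, with the following property. Condition on the first $t<T$ samples. Let $z\in\cX$, and let $N$ be an integer with $A^2\le N\le\nu/\gamma$. Suppose that
\begin{enumerate}[(i)]
\item $\Delta(\theta_t)\le B\gamma$ and $\delta(f_t)\le p\gamma\sqrt N$;
\item there are a label $y$ and an event $S$ for $(X,Y,Z)$, with $\PP(S)\ge p$, on which
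\[
Y=y,\qquad|f_t(Z)|\le a,\qquad\omega(\|Z-z\|)\le a/48.
\]
\end{enumerate}
If $J$ is uniform on $\{0,\dots,N-1\}$ and independent of the samples, then
\[
\PP\big(|f_{t+J}(z)-f_t(z)|\ge\gamma\sqrt N\big)\ge c.
\]
\end{lemma}
\begin{proof}
Choose $A$ so large that
\begin{equation}\label{eq:A}
3\Big(\frac{2B+\Lambda^2}{A^2}+\frac2A\Big)\le\frac{a^2}{16}.
\end{equation}
In particular, $A^2\ge B$ and $A\ge96/a^2$. Put
\[
\theta=\theta_t,\qquad\lambda=A/\sqrt N\le1,\qquad\rho=\gamma\lambda N=A\gamma\sqrt N.
\]
We may regard each sample as a copy of $(X,Y,Z)$ whose last entry the algorithm ignores. Let $\QQ$ be the law under which the next $N$ samples are drawn independently from the mixture $(1-\lambda)\PP+\lambda\PP(\,\cdot\mid S)$. The algorithm, the law of $J$, and the functions $F,\Delta,D,\delta$ are unchanged. The density of $\QQ$ with respect to $\PP$ has second moment $(1+\lambda^2(1/\PP(S)-1))^N\le e^{A^2/p}$. By Cauchy--Schwarz, every event $\cE$ satisfies
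\begin{equation}\label{eq:tilt}
\PP(\cE)\ge e^{-A^2/p}\,\QQ(\cE)^2.
\end{equation}
Define
\[
u_j=|\theta_{t+j}-\theta|,\quad v_j=|f_{t+j}(z)-f_t(z)|,\quad U^2=\max_{j\le N}\E_\QQ u_j^2,\quad V=\E_\QQ v_J.
\]
Note that $U$ is finite and $v_j\le\Lambda u_j$.

\emph{Step 1: the parameters move only if the score moves.} Let $\theta'\in\Theta$, $u=|\theta'-\theta|$ and $v=|f_{\theta'}(z)-f_\theta(z)|$. On $S$, integrating the gradient from $\theta$ to $\theta'$ shows that $|f_{\theta'}(Z)-f_\theta(Z)|\le v+au/48$. Also $\ell_{\theta'}(X,Y)\ge\phi(Yf_{\theta'}(Z))$. Hence on $S$,
\[
(\ell_\theta-\ell_{\theta'})(X,Y)\le\big[\ell_\theta(X,Y)-\phi(Yf_\theta(Z))\big]+v+au/48.
\]
By \eqref{eq:split} and (i), the bracket has conditional mean at most $\delta(f_t)/p\le\rho/A$ given $S$. Without conditioning, $\ell_\theta-\ell_{\theta'}$ has mean $F(\theta)-F(\theta')\le B\gamma+\Lambda u^2/2$. Insert both bounds, with $\theta'=\theta_{t+j}$, into \eqref{eq:step}:
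\[
\E_\QQ u_{j+1}^2\le(1+2\gamma\Lambda)\E_\QQ u_j^2+\gamma^2(2B+\Lambda^2)+2\gamma\lambda\Big(\frac\rho A+\E_\QQ v_j+\frac{aU}{48}\Big).
\]
We have $u_0=0$, $(1+2\gamma\Lambda)^N\le3$ and $\gamma^2N=\rho^2/A^2$. Unrolling the recursion and using \eqref{eq:A} gives
\begin{equation}\label{eq:energy}
U^2\le\frac{a^2\rho^2}{16}+6\rho V+\frac{a\rho U}8.
\end{equation}
Since $V\le\Lambda U$, it follows that $U^2\le\rho^2+7\Lambda\rho U$, and so $U\le8\Lambda\rho$.

\emph{Step 2: the bias moves.} At parameter $\theta'$, a sample $(X,Y)$ changes the bias by $-\gamma Y\phi'(m_{\theta'}(X,Y))$. Replacing $\theta'$ by $\theta$ alters this by at most $\gamma\Lambda|\theta'-\theta|$. On $S$ we have $m_\theta\le Yf_t(Z)\le a$, so $-\phi'(m_\theta)\ge a$ by \eqref{eq:slope}. Therefore
\[
U\ge\E_\QQ\big[y(b_{t+N}-b_t)\big]\ge\gamma N\big(\lambda a-|D(\theta)|-\Lambda U\big).
\]
The first term equals $a\rho$. By \eqref{eq:D}, (i), $B\le A^2$ and $\gamma N\le\nu$, the other two satisfy
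\[
\gamma N|D(\theta)|\le2\gamma N\sqrt{\Lambda B\gamma}\le2\sqrt{\Lambda\nu}\,\rho\le\frac{a\rho}4,\qquad\gamma N\Lambda U\le8\Lambda^2\nu\rho\le\frac{a\rho}4.
\]
Thus $U\ge a\rho/2$.

\emph{Step 3: the score moves.} By Step 2, the first and third terms on the right of \eqref{eq:energy} are each at most $U^2/4$. Hence
\[
V\ge\frac{U^2}{12\rho}\ge\frac{aU}{24}\ge\frac{a^2\rho}{48}\ge2\gamma\sqrt N.
\]
Since $\E_\QQ v_J^2\le\Lambda^2U^2$, the Paley--Zygmund inequality gives
\[
\QQ\big(v_J\ge\gamma\sqrt N\big)\ge\QQ(v_J\ge V/2)\ge\frac{V^2}{4\Lambda^2U^2}\ge\Big(\frac a{48\Lambda}\Big)^2.
\]
By \eqref{eq:tilt}, the lemma holds with $c=(a/(48\Lambda))^4e^{-A^2/p}$.
\end{proof}

\subsection{Adversarial Consistency}

The probability $c$ is small, so one application of Lemma~\ref{lem:escape} says little about the fraction of time spent near zero. To amplify it, consider the conditional probability that the score will be near zero a random time later. Among many time scales, there is one on which this probability hardly changes along the trajectory. By Lemma~\ref{lem:escape}, it has a chance of order $c$ of becoming very small on that scale. It must therefore have been small to begin with.

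\begin{theorem}\label{th:main}
Fix $\cX$, $\Lambda$, $\omega$, and a loss satisfying Assumption~\ref{as:phi}. For every $\zeta>0$ there is a $K\geq 1$ with the following property. For every admissible $(\cD,\e)$, every $\gamma\le1/K$, every $T\ge\gamma^{-2}$, and every model satisfying Assumption~\ref{as:model}, adversarial SGD satisfies
\begin{equation}\label{eq:main}
\E R^\e(f_\tau)-R^\e_*\le\zeta+\frac K{\sqrt\gamma}\big(\E R^\e_\phi(f_\tau)-R^\e_{\phi,*}\big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Constants.} Partition $\cX$ into finitely many Borel cells, say $M$, such that $\omega(\|x-x'\|)\le a/48$ within each cell. Choose $B$ and $p$ with
\[
C_1/B+2Mp\le\zeta/3,
\]
and take $A,c$ from Lemma~\ref{lem:escape}. Choose integers $I\ge1$ and $q\ge16$ with
\[
\frac2c\Big(\frac1{\sqrt I}+\frac{32\Lambda^2C_2}q\Big)\le\frac\zeta3.
\]
Set
\[
n=\Big\lfloor\frac\nu{q^I\gamma}\Big\rfloor,\qquad N_i=q^in\quad(1\le i\le I),\qquad s=\gamma\sqrt n.
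\]
Take $K$ so large that $\gamma\le1/K$ implies $n\ge A^2$ and $\gamma+\frac2c(\sqrt\gamma+\gamma)\le\zeta/3$. Then $A^2\le N_i\le\nu/\gamma$ for all $i$, the sum of the $N_i$ is at most $1/\gamma$, and
\begin{equation}\label{eq:s}
\sqrt{\nu\gamma/(2q^I)}\le s\le\gamma\sqrt{N_I}\le a.
\end{equation}
We will use the following \emph{shift bound}. If $0\le j\le1/\gamma$, the laws of $\tau$ and $\tau+j$ are within $j/T\le\gamma$ in total variation.

\emph{Choosing a scale.} Let $(X,Y,Z)$ be a test triple independent of the training run. Let $\cF_t$ be generated by this triple and the first $t$ samples. Let $J_1,\dots,J_I$ be independent of each other and of everything else. Each $J_i$ is set to $0$ with probability $1/2$, and is otherwise uniform on $\{0,\dots,N_i-1\}$. Define
\[
G^0_t=\one_{|f_t(Z)|\le s},\qquad G^i_t=\PP\big(|f_{t+J_1+\dots+J_i}(Z)|\le s\ \big|\ \cF_t\big).
\]
Our goal is to bound $\E G^0_\tau$. Since $G^i_t=\E[G^{i-1}_{t+J_i}\mid\cF_t]$, orthogonality and the shift bound give
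\[
\E\big(G^{i-1}_{\tau+J_i}-G^i_\tau\big)^2=\E\big(G^{i-1}_{\tau+J_i}\big)^2-\E\big(G^i_\tau\big)^2\le\E\big(G^{i-1}_\tau\big)^2-\E\big(G^i_\tau\big)^2+\gamma.
\]
The right sides sum to at most $1+I\gamma$. We can therefore fix an $i$ with
\begin{equation}\label{eq:scale}
\E\big|G^{i-1}_{\tau+J_i}-G^i_\tau\big|\le I^{-1/2}+\sqrt\gamma.
\end{equation}
Put $r=\gamma\sqrt{N_i}/2$ and $\cE=\{|f_{\tau+J_i}(Z)|\ge r\}$. We bound $\E[G^i_\tau\one_\cE]$ from above and below.

\emph{The score does not return quickly.} Let $J'=J_1+\dots+J_{i-1}$, so that $J'\le2N_i/q\le1/(2\gamma\Lambda)$. Since $q\ge16$, we have $r-s\ge\gamma\sqrt{N_i}/4$. By the shift bound, Markov's inequality and Lemma~\ref{lem:stat},
\begin{align*}
\E\big[G^{i-1}_{\tau+J_i}\one_\cE\big]&=\PP\big(|f_{\tau+J_i}(Z)|\ge r,\ |f_{\tau+J_i+J'}(Z)|\le s\big)\\
&\le\gamma+\PP\big(\Lambda|\theta_{\tau+J'}-\theta_\tau|\ge\gamma\sqrt{N_i}/4\big)\le\gamma+32\Lambda^2C_2/q.
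\end{align*}
With \eqref{eq:scale}, this gives
\begin{equation}\label{eq:upper}
\E[G^i_\tau\one_\cE]\le I^{-1/2}+32\Lambda^2C_2/q+\sqrt\gamma+\gamma.
\end{equation}

\emph{The score escapes.} For a fixed function $f$, call a pair consisting of a label $y$ and a cell $C$ \emph{light} if $\PP(Y=y,\ Z\in C,\ |f(Z)|\le a)<p$. Let $\cG_t\in\cF_t$ be the event on which all of the following hold:
\begin{itemize}
\item $\Delta(\theta_t)\le B\gamma$;
\item $\delta(f_t)\le ps$;
\item either $|f_t(Z)|>a$, or the pair containing $(Y,Z)$ is not light for $f_t$.
\end{itemize}
There are $2M$ pairs, so the last condition fails with probability at most $2Mp$. By Markov's inequality and Lemma~\ref{lem:stat},
\begin{equation}\label{eq:bad}
\PP(\cG_\tau^c)\le\frac{C_1}B+2Mp+\frac{\E\,\delta(f_\tau)}{ps}\le\frac\zeta3+\frac{\E\,\delta(f_\tau)}{ps}.
\end{equation}

We claim that $\PP(|f_{t+J_i}(Z)|\ge r\mid\cF_t)\ge c/2$ on $\cG_t$. If $|f_t(Z)|\ge r$, this holds because $\PP(J_i=0)\ge1/2$. Otherwise $|f_t(Z)|<r\le a$, so the pair containing $(Y,Z)$ is not light. This pair supplies the event $S$ in Lemma~\ref{lem:escape}, with $z$ the value of the test point $Z$ and $N=N_i$. Condition (i) holds because $s\le\gamma\sqrt{N_i}$. With probability at least $c/2$, the score at $z$ therefore moves by at least $2r$. This proves the claim, and hence
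\begin{equation}\label{eq:lower}
\E[G^i_\tau\one_\cE]\ge\frac c2\,\E[G^i_\tau\one_{\cG_\tau}].
\end{equation}

\emph{Conclusion.} The shift bound gives $\E G^0_\tau\le\gamma+\E G^i_\tau$. Combining \eqref{eq:upper}, \eqref{eq:bad} and \eqref{eq:lower} with the choice of constants,
\[
\PP(|f_\tau(Z)|\le s)\le\gamma+\PP(\cG_\tau^c)+\frac2c\,\E[G^i_\tau\one_\cE]\le\zeta+\frac{\E\,\delta(f_\tau)}{ps}.
\]
Lemma~\ref{lem:reduce} and \eqref{eq:s} now give \eqref{eq:main}, provided that also $K\ge(1/p+1/a)\sqrt{2q^I/\nu}$.
\end{proof}

The same proof covers minibatches of a fixed size $k$. Inequality \eqref{eq:step} then holds for the batch average, and $e^{A^2/p}$ becomes $e^{kA^2/p}$. Three other features of the theorem cannot be removed, as we prove in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
For each sufficiently small $\gamma$ and each case below, there are a distribution and a model, with $\cX=[-4,4]$, $\Lambda=1$ and $\omega=0$, for which the stated bounds hold for all $T$.
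\begin{enumerate}[(a)]
\item \emph{Noise is needed.} For the logistic loss, with $g_t$ replaced by $\nabla F(\theta_t)$, one has $\delta(f_\tau)\le\gamma$ and $R^\e(f_\tau)-R^\e_*=1/2$.
\item \emph{The scale $\sqrt\gamma$ is sharp.} For SGD with the logistic loss, one has $\E\,\delta(f_\tau)\le5\sqrt\gamma$ and $\E R^\e(f_\tau)-R^\e_*\ge1/4$.
\item \emph{Smoothness is needed.} For SGD with the hinge loss, one has $\E\,\delta(f_\tau)\le3\gamma$ and $\E R^\e(f_\tau)-R^\e_*\ge1/8$.
\end{enumerate}
\end{prop}

\subsection{Kernel Machines and Wide Networks}

Theorem~\ref{th:main} needs an excess surrogate risk of $o(\sqrt\gamma)$. For two families of models, \eqref{eq:regret} provides $O(\gamma)$. The first is the universal kernel models. The second is the two-layer networks
\begin{equation}\label{eq:net}
f_\theta(x)=b+\frac1{\sqrt{2k}}\sum_{j=1}^k\big[\sigma(w_j\cdot\tilde x)-\sigma(w'_j\cdot\tilde x)\big],\qquad\tilde x=(x,1).
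\end{equation}
Here $\sigma$ is $C^2$ and not affine, with $\sigma'$ and $\sigma''$ bounded. Softplus and $\tanh$ are examples. The parameters $b,w_j,w_j'$ are all trained. Initially $b=0$ and $w_j=w_j'$, and the $w_j$ are independent standard Gaussian vectors.

\begin{theorem}\label{th:universal}
Let $\phi$ satisfy Assumption~\ref{as:phi}. The suprema below are over all admissible $(\cD,\e)$.
\begin{enumerate}[(a)]
\item For every universal kernel model,
\[
\lim_{\gamma\to0}\ \sup_{\cD,\e}\ \limsup_{T\to\infty}\ \big(\E R^\e(f_\tau)-R^\e_*\big)=0.
\]
\item For the networks \eqref{eq:net},
\[
\lim_{\gamma\to0}\ \sup_{\cD,\e}\ \limsup_{T\to\infty}\ \limsup_{k\to\infty}\ \big(\E R^\e(f_\tau)-R^\e_*\big)=0.
\]
\item For every universal kernel model there is a single sequence $\gamma_T\to0$ with the following property. For every $\cD$ and Lebesgue-almost every admissible $\e$, SGD with horizon $T$ and step size $\gamma_T$ satisfies $\E R^\e(f_\tau)\to R^\e_*$.
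\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Lemma~\ref{lem:cont} and \eqref{eq:regret} give $\limsup_T\E\,\delta(f_\tau)\le\gamma\Lambda^2/2$. By Theorem~\ref{th:main}, the supremum is at most $\zeta+K\Lambda^2\sqrt\gamma/2$ when $\gamma\le1/K$. Let $\gamma\to0$ and then $\zeta\to0$.
\end{proof}

Parts (b) and (c) are proved in Appendix~\ref{app:universal}. In (a) and (b), the step size needed for a given accuracy does not depend on the distribution, although the training time may. The order of the limits matters: by Theorem~\ref{th:fail}, the step size must not shrink too quickly with the horizon.

Ordinary validation turns (a) into one learning rule that is consistent for every admissible $(\cD,\e)$. Run SGD on $n$ samples with each step size $1,1/2,\dots,1/n$. Among the $n^2$ iterates, keep the one with the least adversarial error on $n$ further samples. By Hoeffding's inequality, the selection costs $O(\sqrt{\log n/n})$ in expectation.

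\section{Quantitative Bounds with a Faster Bias}\label{sec:quant}

The constant $K$ in our proof is doubly exponential in a power of $1/\zeta$, and it depends on a covering number of $\cX$. If the bias has a larger learning rate than the other parameters, a separate argument gives a small explicit constant. It requires no smoothness of the model and allows any update rule for the other parameters, so it also covers ReLU networks.

\begin{theorem}\label{th:quant}
Let $\phi$ satisfy Assumption~\ref{as:phi}, and let $\gamma\le1$ and $T\ge1/\gamma$. Let $f_t=b_t+h_t$, where $h_t$ is a continuous function determined by the first $t$ samples. Suppose that
\[
b_{t+1}=b_t-\gamma Y_t\phi'(m_{f_t}(X_t,Y_t)),\qquad\sup_\cX|h_{t+1}-h_t|\le\gamma^{3/2}.
\]
Then
\[
\E R^\e(f_\tau)-R^\e_*\le\frac6{a\gamma^{1/3}}\sqrt{\max\{\gamma,\ \E\,\delta(f_\tau)\}}.
\]
\end{theorem}
\begin{proof}
The argument is a discrete form of Tanaka's formula. Let $\Gamma$ be the maximum in the statement, and set $s=\gamma^{1/3}\sqrt\Gamma\ge\gamma$. If $s>a$ the bound exceeds $1$, so assume $s\le a$.

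Put $\xi_t=b_{t+1}-b_t$, and let $\pi_t$ be the probability that $|f_t(Z)|\le s$, given $f_t$. Then $|\xi_t|\le\gamma$. The second bound in \eqref{eq:D} gives $|\E_t\xi_t|\le\gamma\sqrt{2\delta(f_t)}$. Since $m_{f_t}(X,Y)\le Yf_t(Z)$, \eqref{eq:slope} gives $\E_t\xi_t^2\ge\gamma^2a^2\pi_t$.

Let $\psi$ be the $C^1$ function that equals $\alpha^2/2$ on $[-2s,2s]$ and is affine on either side. It is convex and $2s$-Lipschitz. Write $V_t=f_t(Z)$, with $Z$ independent of the run. Then
\[
\psi(V_{t+1})\ge\psi(V_t)+\psi'(V_t)\xi_t+\tfrac12\xi_t^2\one_{|V_t|\le s}-2s\gamma^{3/2}.
\]
Take expectations and average over $t<T$. With $\mu=\gamma\sqrt{2\Gamma}+\gamma^{3/2}$, this gives
\[
\tfrac12\gamma^2a^2\,\E\pi_\tau^2\le\frac{2s}T\,\E|V_T-V_0|+2s\mu.
\]
Splitting $\sum_t\xi_t$ into a martingale and its drift shows that $\E|V_T-V_0|\le\gamma\sqrt T+T\mu$. The right side above is thus at most $2s(\gamma^{3/2}+2\mu)\le12s\gamma\sqrt\Gamma$. It follows that $\E\pi_\tau\le5\sqrt\Gamma/(a\gamma^{1/3})$. Lemma~\ref{lem:reduce} adds at most $\Gamma/(as)=\sqrt\Gamma/(a\gamma^{1/3})$.
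\end{proof}

For example, take the logistic loss and a universal kernel model with $|\Phi|\le1$. Use step size $\gamma$ for $b$ and $\gamma^{3/2}$ for $w$. The proof of \eqref{eq:regret}, with the squared norm $b^2/\gamma+|w|^2/\gamma^{3/2}$, gives $\limsup_T\E\,\delta(f_\tau)\le(\gamma+\gamma^{3/2})/2\le\gamma$. Hence, in every dimension and for every admissible $(\cD,\e)$,
\[
\limsup_{T\to\infty}\E R^\e(f_\tau)-R^\e_*\le24\gamma^{1/6}.
\]

\section{Conclusion}

Whether adversarial training with a smooth convex loss is consistent depends on the optimizer. Standard algorithms can fail, while SGD with a small step size succeeds on every distribution once its excess surrogate risk is well below $\sqrt\gamma$. Our results assume two classes, fresh samples and an exact attack, and they concern a randomly chosen iterate. For general deep networks they reduce consistency to minimizing the surrogate risk, which remains a separate problem. We do not know whether \eqref{eq:main} holds with $\zeta$ replaced by a power of $\gamma$ and a fixed $K$, or whether it holds for the last iterate.

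\appendix

\section{Continuous Functions Suffice: Proof of Lemma~\ref{lem:cont}}\label{app:cont}

Truncating $f$ to $[-L,L]$ increases $R^\e_\phi(f)$ by at most $\phi(L)$, so it suffices to treat a Borel $f$ with $|f|\le L$. Fix $\zeta>0$. By Lusin's theorem there are compact sets $K_{+1},K_{-1}$ such that $m_f(\cdot,y)$ is continuous on $K_y$ and $\PP(X\notin K_Y)\le\zeta$. Define
\[
l_y(x')=\max\big(\{-L\}\cup\{m_f(x,y):x\in K_y,\ \|x-x'\|\le\e\}\big).
\]
Each $l_y$ is upper semicontinuous, and $l_{+1}\le f\le-l_{-1}$. On a metric space, if an upper semicontinuous function lies below a lower semicontinuous one, a continuous function lies between them \cite{tong}. Take a continuous $g$ with $l_{+1}\le g\le-l_{-1}$. Then $|g|\le L$, and $m_g(x,y)\ge m_f(x,y)$ for $x\in K_y$. Hence $R^\e_\phi(g)\le R^\e_\phi(f)+\zeta\phi(-L)$. The claim about kernel models follows because $R^\e_\phi$ is $1$-Lipschitz in the uniform norm on $\cX$. \qed

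\section{Inconsistent Algorithms: Proof of Theorem~\ref{th:fail}}\label{app:fail}

One of the two examples at the origin is always misclassified, and $f(x)=x+3/2$ makes no other error. Thus $R^\e_*=1/4$. A function that vanishes on $[-1,1]$ and equals $\pm L$ on $\pm[2,4]$, with $L\to\infty$, shows that $R^\e_{\phi,*}\le\frac12\log2$.

The Gaussian kernel model is
\[
f_\theta(x)=b+e^{-x^2/2}\sum_{j\ge0}w_j\frac{x^j}{\sqrt{j!}},\qquad w\in\ell^2.
\]
It is universal by the Weierstrass theorem, and $|\nabla f_\theta(x)|^2=2$. Let $\theta^o$ be the orthogonal projection of $\theta$ that keeps only the $w_j$ with $j$ odd. Then $f_{\theta^o}$ is the odd part of $f_\theta$. Write $\mu(\theta)=\max_{[-1,1]}|f_\theta|$.

\emph{Step 1: an inequality from symmetry.} We claim that $F(\theta)\ge F(\theta^o)$ for all $\theta$, and that for an absolute constant $c_0>0$,
\begin{equation}\label{eq:gap}
R^\e(f_\theta)<1/2\quad\Longrightarrow\quad F(\theta)-F(\theta^o)\ge c_0\min\{\mu(\theta)^2,1\}.
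\end{equation}
Write $F=F_0+F_1$, where $F_0$ comes from the two examples at the origin. Both parts are convex and invariant under $f\mapsto-f(-\,\cdot)$, so neither increases when $f$ is replaced by its odd part. This proves the first claim.

If $R^\e(f_\theta)<1/2$, one example at the origin is classified correctly, so $f_\theta$ does not take both signs on $[-1,1]$. By symmetry, assume that its range there is $[l,\mu]$ with $l\ge0$. Its odd part is then bounded by $(\mu-l)/2$ on $[-1,1]$. Write $\phi(\alpha)=-\alpha/2+\chi(\alpha)$, where $\chi(\alpha)=\log(2\cosh(\alpha/2))$. Then
\[
4\big(F_0(\theta)-F_0(\theta^o)\big)\ge\chi(l)+\chi(\mu)-2\chi\Big(\frac{\mu-l}2\Big)\ge\chi(0)+\chi(\mu)-2\chi(\mu/2).
\]
The last expression is increasing in $\mu\ge0$ and is asymptotic to $\mu^2/16$ at $0$. This proves \eqref{eq:gap}.

\emph{Step 2: both algorithms are nearly symmetric.} We claim that in both cases
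\begin{equation}\label{eq:three}
|\hat\theta_n|\le2n,\qquad\E\,\delta(f_{\hat\theta_n})\to0,\qquad\E\big[F(\hat\theta_n)-F(\hat\theta_n^o)\big]\le4n^{-\kappa},
\end{equation}
where $\kappa=\min(\beta,1-\beta)$.

For SGD, the first bound is clear, and the second follows from \eqref{eq:regret} and Lemma~\ref{lem:cont}. By \eqref{eq:step},
\[
|\theta_{t+1}-\theta_{t+1}^o|^2\le|\theta_{t+1}-\theta_t^o|^2\le|\theta_t-\theta_t^o|^2+2\gamma(\ell_{\theta_t^o}-\ell_{\theta_t})(X_t,Y_t)+2\gamma^2.
\]
Summing from $\theta_0=0$ gives $\E[F(\theta_\tau)-F(\theta_\tau^o)]\le\gamma$.

For the regularized minimizer, put $\lambda=n^{-\beta}$. Comparison with $\theta=0$ gives $\lambda|\hat\theta_n|^2\le\log2$. For a convex $L$-Lipschitz loss with penalty $\lambda|\theta|^2$, the expected population loss of the minimizer exceeds its expected empirical loss by at most $2L^2/(\lambda n)$ \cite[Corollary 13.6]{ssbd}. Here $L^2=2$, so
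\[
\E\big[F(\hat\theta_n)+\lambda|\hat\theta_n|^2\big]\le\inf_\theta\big\{F(\theta)+\lambda|\theta|^2\big\}+\frac4{\lambda n}.
\]
With Lemma~\ref{lem:cont}, this gives the second part of \eqref{eq:three}. The infimum is at most $F(\hat\theta_n^o)+\lambda|\hat\theta_n|^2$, which gives the third.

\emph{Step 3: analytic continuation.} Each $f_\theta$ is entire, and Cauchy--Schwarz gives $|f_\theta(x)|\le|b|+|w|e^{(\operatorname{Im}x)^2}$ for complex $x$. Fix $\vartheta\in(0,1)$. Apply Hadamard's three-circle theorem to $u\mapsto f_\theta((u+u^{-1})/2)$ with radii $1$, $8$ and $8^{1/\vartheta}$. The map $(u+u^{-1})/2$ sends the first circle onto $[-1,1]$, and the second onto an ellipse that encloses $[-4,4]$. With the maximum principle, we obtain
\[
\max_{[-4,4]}|f_\theta|\le C_\vartheta\,\mu(\theta)^{1-\vartheta}|\theta|^\vartheta.
\]
Choose $\vartheta$ so that $\vartheta<\kappa(1-\vartheta)/4$.

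By \eqref{eq:three} and Markov's inequality, with probability tending to one,
\[
F(\hat\theta_n)-F(\hat\theta_n^o)\le n^{-\kappa/2}\qquad\text{and}\qquad F(\hat\theta_n)\le\tfrac34\log2.
\]
Suppose that in addition $R^\e(f_{\hat\theta_n})<1/2$. Then \eqref{eq:gap} gives $\mu(\hat\theta_n)=O(n^{-\kappa/4})$, so $\max_{[-4,4]}|f_{\hat\theta_n}|=o(1)$ at a deterministic rate. Hence $F(\hat\theta_n)=\log2-o(1)$, a contradiction for large $n$. \qed

\section{Sharpness: Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\e=1$ and $r\in(0,1]$. Use the model $f_b=b+h$ with $b_0=0$. Here $h$ is a fixed continuous function with $|h|\le1$, equal to $rx$ on $[-1,1]$ and to $\pm1$ on $\pm[2,4]$. If $|b|<r$, both labels at the origin are misclassified. For SGD, \eqref{eq:regret} with comparison point $b=0$ gives
\begin{equation}\label{eq:zero}
\E F(b_\tau)-F(0)\le\gamma/2.
\end{equation}
This uses only that $\phi$ is convex and $1$-Lipschitz, so it also holds for the hinge loss with any choice of subgradient.

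For (a) and (b), let $X=0$ and let $Y$ be uniform. Then $R^\e_*=1/2$ and $R^\e_{\phi,*}=\phi(0)$. The function $F(b)=\frac12[\phi(b-r)+\phi(-b-r)]$ is even and convex, and $F(0)-\phi(0)\le r$.

(a) Take $r=\gamma$. Since $F'(0)=0$, exact gradient descent stays at $b=0$, where $R^\e=1$.

(b) Take $r=4\sqrt\gamma$. Then $\E\,\delta(f_\tau)\le5\sqrt\gamma$ by \eqref{eq:zero}. Since $\phi''(0)=1/4$, for small $r$ and $|b|\ge r$ we have
\[
F(b)-F(0)\ge\tfrac12\big[\phi(0)+\phi(-2r)-2\phi(-r)\big]\ge r^2/10.
\]
Thus $\PP(|b_\tau|\ge r)\le5/16$, and $R^\e(f_\tau)=1$ with probability more than $1/2$.

(c) Use the distribution of Theorem~\ref{th:fail}, the loss $\phi(\alpha)=(1-\alpha)_+$, and $r=4\gamma$. Now
\[
F(b)=\tfrac14[\phi(b-r)+\phi(-b-r)]+|b|/4\ge F(0)+|b|/4.
\]
Also $F(0)=(1+r)/2$ and $R^\e_{\phi,*}\ge1/2$. By \eqref{eq:zero}, $\E\,\delta(f_\tau)\le3\gamma$ and $\E|b_\tau|\le2\gamma$. With probability at least $1/2$ we therefore have $|b_\tau|<r$, and then $R^\e(f_\tau)\ge1/2=R^\e_*+1/4$. \qed

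\section{Proof of Theorem~\ref{th:universal}(b) and (c)}\label{app:universal}

\emph{Part (b).} Fix $\gamma$ and $T$. Let $W$ be the ball of radius $\sqrt k$ around the initial hidden weights. Since $\sigma'$ is bounded, $|\nabla f_\theta|$ is bounded independently of $k$. The first $2T$ iterates therefore stay in $\Theta$ once $k$ is large. The Hessian of $f_\theta(x)$ in $\theta$ is block diagonal, so $\Lambda'=O(k^{-1/2})$.

With probability tending to one, the initial weights satisfy $k^{-1}\sum_j|w_j|^2\le2(d+1)$. On this event, $k^{-1}\sum_j(|w_j|^2+|w_j'|^2)$ is bounded on $W$ by a constant. Hence $x\mapsto\nabla f_\theta(x)$ is Lipschitz, uniformly in $\theta\in\Theta$ and $k$. So Assumption~\ref{as:model} holds with $\Lambda$ and $\omega$ that depend only on $\sigma$, $\cX$ and the norm.

Fix $\zeta'>0$. The function $\sigma'$ is continuous, bounded and non-constant, so it is not a polynomial. By \cite{leshno}, the span of the functions $x\mapsto\sigma'(w\cdot\tilde x)$ is dense in $C(\cX)$. Each such function is a uniform limit of its Gaussian-weighted averages over small balls around $w$. By Lemma~\ref{lem:cont}, there is therefore a bounded measurable function $v$ such that
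\[
g(x)=\E_{w\sim N(0,I)}\big[v(w)\sigma'(w\cdot\tilde x)\big]\qquad\text{satisfies}\qquad\delta(g)\le\zeta'.
\]
Form $\theta^*$ from $\theta_0$ by adding $v(w_j)/\sqrt{2k}$ to the last coordinate of $w_j$, and subtracting it from the last coordinate of $w_j'$. Then $|\theta^*-\theta_0|\le\sup|v|$, and
\[
f_{\theta^*}(x)=\frac1k\sum_{j=1}^kv(w_j)\sigma'(w_j\cdot\tilde x)+O(k^{-1/2})
\]
uniformly on $\cX$. By the law of large numbers in $C(\cX)$, $f_{\theta^*}\to g$ uniformly, almost surely.

Apply \eqref{eq:regret} at $\theta^*$ and then Theorem~\ref{th:main}, both conditionally on the initialization. The exceptional initializations contribute $o(1)$ because $R^\e\le1$. For $\gamma\le1/K$ and $T\ge\gamma^{-2}$, we get
\[
\limsup_{k\to\infty}\E R^\e(f_\tau)-R^\e_*\le\zeta+\frac K{\sqrt\gamma}\Big(\zeta'+\frac{\sup v^2}{2\gamma T}+\frac{\gamma\Lambda^2}2\Big).
\]
Let $T\to\infty$ and $\zeta'\to0$, and finish as in part (a).

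\emph{Part (c).} For $\gamma\in(0,1]$, choose $L_\gamma>0$ with $\phi(L_\gamma)\le\gamma$. Fix a smooth probability density supported in the ball of radius $\gamma$. Let $\mathcal M_\gamma$ be the set of convolutions of this density with Borel functions bounded by $L_\gamma$. This set is uniformly bounded and uniformly Lipschitz, hence precompact in $C(\cX)$. So there is a number $\kappa(\gamma)\ge1$ such that every member of $\mathcal M_\gamma$ is within $\gamma$, uniformly on $\cX$, of some $f_\theta$ with $|\theta|\le\kappa(\gamma)$.

For large $T$, set $\gamma_T=1/j$, where $j$ is the largest integer with $j^2\kappa(1/j)^2\le T$. This sequence tends to zero, satisfies $T\ge\gamma_T^{-2}$, and does not depend on $(\cD,\e)$.

Fix $\cD$. The function $r\mapsto R^r_{\phi,*}$ is finite and non-decreasing, so it is differentiable at almost every $\e$. At such an $\e$,
\[
R^{\e+\gamma}_{\phi,*}\le R^\e_{\phi,*}+O(\gamma).
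\]
By truncation, there is a Borel $f$ with $|f|\le L_\gamma$ and $R^{\e+\gamma}_\phi(f)\le R^{\e+\gamma}_{\phi,*}+2\gamma$. Let $g\in\mathcal M_\gamma$ be its convolution with the density. The margin of $g$ at radius $\e$ is at least the margin of $f$ at radius $\e+\gamma$, so $\delta(g)=O(\gamma)$. Hence some $\theta$ with $|\theta|\le\kappa(\gamma)$ has $\delta(f_\theta)=O(\gamma)$.

For $\gamma=\gamma_T$, \eqref{eq:regret} now gives $\E\,\delta(f_\tau)=O(\gamma_T)$. By Theorem~\ref{th:main}, $\limsup_T\E R^\e(f_\tau)-R^\e_*\le\zeta$ for every $\zeta>0$. \qed

\end{document}
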